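# A Polynomial-Time Approximation Scheme for One-Warehouse and Joint Replenishment Systems with Time-Varying Demand and Constant Cost Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider uncapacitated one-warehouse multi-retailer systems and joint replenishment systems over a finite horizon, without backlogging. Demands are arbitrary and are listed period by period. Setup costs and linear holding rates may differ between facilities but are constant in time. Both problems are strongly NP-hard, and the best guarantees known to us are 1.8 and 1.791, respectively. We show that both can be solved within a factor $1+\epsilon$ in polynomial time, for every fixed $\epsilon>0$. Unless P = NP, the result does not extend to trees with three levels. For nested policies on any arbitrarily directed tree we obtain a factor of 5.

Keywords: production planning, joint replenishment, lot sizing, approximation schemes.

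## 1. INTRODUCTION

Let a warehouse supply retailers $i=1,\dots,N$ during periods $1,\dots,T$. Retailer $i$ must meet a demand $d_{it}$ in period $t$. An order costs $K_0$ at the warehouse and $K_i$ at retailer $i$. A unit ordered by the warehouse in period $r$, ordered by retailer $i$ in period $s$, and consumed in period $t$, where $r\le s\le t$, incurs the holding cost

$$a_i(s-r)+h_i(t-s). \tag{1.1}$$

Let $F_i(S)$ be the least setup and holding cost of serving retailer $i$ when the warehouse orders in the set of periods $S$. It is infinite if service is impossible. The one-warehouse multi-retailer problem is

$$(W)\qquad \underset{S\subseteq\{1,\dots,T\}}{\text{minimize}}\quad K_0|S|+\sum_{i=1}^N F_i(S).$$

The joint replenishment problem is the case in which the warehouse cannot hold stock.

For constant demand, such systems are well understood. One solves a convex relaxation in the reorder intervals and rounds to powers of two, losing about 2% (Roundy, 1985). Jackson and Roundy (1988) solve the relaxation for nested policies in $O(N\log N)$ time on any arbitrarily directed tree, that is, on any digraph $G$ whose undirected version is a tree. When demand varies, a reorder interval must be replaced by a set of order periods, and their production planning problem becomes

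$$(V_G)\qquad \text{minimize}\ \sum_{u}\Big[K_u|S_u|+\sum_t w_{ut}\big(t-\ell_u(t)\big)\Big]\quad\text{subject to } S_u\subseteq S_v \text{ for all arcs }(u,v).$$

Here $w_{ut}\ge0$ is demand weighted by the echelon holding rate. The period $\ell_u(t)$ is the last element of $S_u$ not exceeding $t$, and it must exist if $w_{ut}>0$. For a star directed towards its center, $V_G$ is the joint replenishment problem. Our question is whether nearly optimal plans can still be computed when demand varies, and on which trees.

The joint replenishment problem is strongly NP-hard, even with constant holding rates (Arkin, Joneja, and Roundy, 1989; Nonner and Souza, 2009). Levi, Roundy, and Shmoys (2006) gave a 2-approximation. Levi, Roundy, Shmoys, and Sviridenko (2008) obtained 1.8 for $W$. Bienkowski et al. (2014) obtained 1.791 for joint replenishment, which is still the figure reported by Dentes and Lu (2026). These guarantees allow general monotone holding costs, for which the problem is APX-hard (Nonner and Souza, 2009). We know of no better guarantee for constant rates. Approximation schemes for joint replenishment have required stationary demand (Nonner and Sviridenko, 2013; Segev, 2014, 2025) or order capacities of constant size (Nonner and Sviridenko, 2013).

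Our main result places no restriction on the demand pattern.

**THEOREM 1.1:** Under Assumption 2.1 below, for every fixed $\epsilon>0$, a plan for $W$ costing at most $1+\epsilon$ times the optimum can be found deterministically in polynomial time. The algorithm uses $O(NT^{c(\epsilon)})$ arithmetic operations, where $c(\epsilon)$ depends only on $\epsilon$. The same is true of the joint replenishment problem.

The second result shows what changes on deeper trees.

**THEOREM 1.2:**

(a) $V_G$ is APX-hard on three-level trees directed towards the root. So is the three-level warehouse–depot–retailer version of $W$, even with constant setup costs and a single constant holding rate.

(b) If $G$ is any arbitrarily directed tree, a solution to $V_G$ costing at most five times the optimum can be found in polynomial time.

For trees directed towards the root, a smaller factor than that in (b) is known (Cheung et al., 2016). The point of (b) is that the arcs may have any directions.

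The proof of Theorem 1.1 has two parts. First, each retailer's horizon is cut into pieces that can be planned independently. Seen from its last period, a piece needs the time of a warehouse order only to within a small fraction of that order's age. Second, the warehouse horizon is divided recursively into cells. From afar, the orders in a cell matter only through the first of them, and an earlier first order is always better. Since one more order costs only $K_0$, a constant number of plans per cell is enough.

We borrow the shifting technique of Hochbaum and Maass (1985), the randomly shifted dissection of Arora (1998), and the pruning of nearly dominated partial solutions (Ibarra and Kim, 1975). Nagarajan and Shi (2016) also exploit the fact that linear holding costs tolerate relative errors in time.

The paper is organized as follows. Section 2 states the assumptions, and Section 3 decomposes the retailers' problems. Section 4 presents the algorithm, Section 5 establishes its validity, and Section 6 bounds its running time. Section 7 proves Theorem 1.2, and Section 8 concludes. Apart from the hardness of vertex cover and standard polynomial-time subroutines, the proofs are self-contained.

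## 2. ASSUMPTIONS

**ASSUMPTION 2.1:** The data are non-negative rationals, and the demands are listed for each of the $T\ge2$ periods. The numbers $K_0,K_i,a_i,h_i$ do not depend on the period. There are no capacities, lead times, backlogs, or initial stocks.

We discard retailers that have no demand. We may also suppose that $a_i\le h_i$. If $a_i\ge h_i$, moving each order of retailer $i$ back to the warehouse order that supplies it does not increase the cost, and a unit then costs $h_i(t-r)$. So replacing $a_i$ by $h_i$ leaves $F_i$ unchanged. In particular, joint replenishment is the case $a_i=h_i$ for all $i$.

With $a_i\le h_i$, the cost (1.1) is non-increasing in both $r$ and $s$, and

$$\max\{a_i(t-r),\,h_i(t-s)\}\ \le\ a_i(s-r)+h_i(t-s)\ \le\ h_i(t-r). \tag{2.1}$$

Hence it is optimal to supply each order and each demand from the latest order available. Given $S$, the value $F_i(S)$ is found by the shortest path method of Wagner and Whitin (1958).

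We allow retailers to order at non-integer times. This does not change $F_i$, because such an order can be postponed to the next integer.

Fix an integer $n\ge 10+14/\epsilon$ and set

$$\beta=2n+1,\qquad M=5n^2\beta^{n(n+2)},\qquad \eta=\frac1{nM},\qquad \rho=\frac{41n}{\eta^2}.$$

These constants depend only on $\epsilon$, and $\rho$ is an integer.

## 3. CUTTING A RETAILER INTO PIECES

In this section we fix one retailer and drop the index $i$. For a set $X$ of times, $d(X)$ is the total demand in the periods belonging to $X$.

We will choose finitely many non-integer times, called *cuts*. They divide the periods into non-empty intervals, called *pieces*. Let $Q$ be a piece, and let $\gamma$ be the last cut before it, with $\gamma=0$ for the first piece.

Define $F_Q(S)$ to be the least cost of meeting the demands of $Q$ when the retailer may order in any period of $Q$ at cost $K$ and also has a *free order* at time $\gamma$. Like any other order, the free order must be supplied by an earlier order in $S$, and its units pay (1.1).

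Let $c(Q)$ be the last period of $Q$. The *moment* of $Q$ is

$$m(Q)=a\sum_{t\in Q}d_t\,(c(Q)-t).$$

**PROPOSITION 3.1:** The cuts can be chosen, independently of $S$, so that for every $S$,

$$(1-10/n)F(S)\ \le\ \sum_Q F_Q(S)\ \le\ F(S), \tag{3.1}$$

$$\sum_Q m(Q)\ \le\ M\,F(S). \tag{3.2}$$

If $K=0$, we cut between every two periods. Then $\sum_QF_Q=F$ and every moment is zero. For the rest of the section, let $K>0$.

### 3.1 The Cuts

Let $s_1=1$. Given $s_j\le T$, let $s_{j+1}$ be the first period $t$ with $h\sum_{u=s_j}^{t}d_u(u-s_j)>K$, or $T+1$ if there is none. The periods in $[s_j,s_{j+1})$ form *batch* $j$. Thus

$$h\sum_{s_j\le t<s_{j+1}}d_t(t-s_j)\le K. \tag{3.3}$$

Let $b$ be the number of batches. For $j<b$, any plan either orders in $(s_j,s_{j+1}]$ or pays more than $K$ to hold the demands of that interval. Any plan also contains at least one order. Therefore

$$(b-1)K\le F(S)\qquad\text{and}\qquad bK\le 2F(S). \tag{3.4}$$

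Group the batches into *blocks* of $n$ consecutive batches, the last block possibly being shorter. If $j>1$ is the first batch of a block, place a *block cut* at $s_j-\tfrac12$.

For each integer $k$, positive or not, let $\Delta_k=\beta^k/2$. No $\Delta_k$ is an integer. *Window* $k$ of batch $j$ consists of the periods of that batch in $(s_j+\Delta_k,\,s_j+\Delta_{k+1}]$. The windows of a batch are disjoint. So by (3.3) we can choose, for each $j$, a residue class of $k$ modulo $n$ such that

$$h\sum_{k\text{ in the class}}\ \ \sum_{t\text{ in window }k}d_t(t-s_j)\le K/n. \tag{3.5}$$

For each $k$ in this class, place a *reset cut* at $s_j+\Delta_k$ if both of the following conditions hold:

$$s_j+\Delta_{k+1}<s_{j+1}, \tag{3.6}$$

$$a\,\Delta_k\; d\big(\mathcal B\cap[s_j-\Delta_k,\,s_j+\Delta_k]\big)\ \ge\ n^2K, \tag{3.7}$$

where $\mathcal B$ is the block containing batch $j$.

The demand just before a reset cut is heavy, so a good plan places an order near it. The demand just after the cut is light, so the exact time of that order matters little.

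The left side of (3.7) grows by a factor of at least $\beta$ when $k$ increases by one. Consequently the reset cuts of a batch have exponents $k_0,k_0+n,k_0+2n,\dots$, up to the limit set by (3.6). At the $p$-th of them, the left side of (3.7) is at least $pn^2K$.

### 3.2 The Pieces Are Nearly Independent

**LEMMA 3.2:** These cuts satisfy (3.1).

**PROOF:** Write $\tilde F=\sum_QF_Q(S)$. Take an optimal plan for the whole horizon, and give each piece the orders that lie in it. A demand served from before its piece can use the free order instead, at no greater cost. Hence $\tilde F\le F(S)$.

For the other inequality, suppose $\tilde F$ is finite. Begin with all the paid orders of optimal plans for the pieces, and scan the cuts from left to right.

- At a block cut, add a retailer order.
- Call a reset cut $\gamma=s_j+\Delta_k$ *covered* if the current plan has a retailer order no later than $\gamma$ that is supplied by a warehouse order no earlier than $\gamma-3\Delta_k$. If $\gamma$ is not covered, add a retailer order at $\gamma$.

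Every free order that was used now has a real substitute, so the resulting plan is feasible. Serve each demand from the latest order, and let $F'\ge F(S)$ be the cost. We bound $F'-\tilde F$ by three terms.

*Block cuts.* By (3.4), the orders at block cuts cost at most $(b-1)K/n\le F'/n$.

*Uncovered reset cuts.* Suppose the last uncovered cut of batch $j$ is its $p$-th reset cut, $\gamma=s_j+\Delta_k$. The orders added at reset cuts of this batch then cost at most $pK$.

The periods in $[s_j-\Delta_k,s_j+\Delta_k]$ strictly precede $\gamma$. Their demands are served by retailer orders that were already present when $\gamma$ was scanned. Since $\gamma$ was not covered, these units come from warehouse orders earlier than $s_j-2\Delta_k$. By (2.1), each of them costs at least $a\Delta_k$.

The holding cost in $F'$ of the demands of block $\mathcal B$ is therefore at least $pn^2K$. A block has at most $n$ batches. Summing over batches and blocks, the orders at uncovered cuts cost at most $F'/n$.

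*Covered reset cuts.* Consider a unit consumed in period $t$ that its piece served from the free order at a covered cut $\gamma=s_j+\Delta_k$. By (2.1), it cost at least $h(t-\gamma)$ in the piece, and it now costs at most $h(t-\gamma)+3h\Delta_k$. There are two cases.

- If $t\le s_j+\Delta_{k+1}$, then $t$ is in window $k$ of batch $j$ by (3.6), and the increase is at most $3h(t-s_j)$. By (3.4) and (3.5), these increases total at most $3bK/n\le6F'/n$.
- Otherwise $t-\gamma>2n\Delta_k$, and the increase is at most $2/n$ times the unit's cost in its piece. These increases total at most $2\tilde F/n\le2F'/n$.

No other unit costs more than it did in its piece. Hence $F'\le\tilde F+10F'/n$, and so $\tilde F\ge(1-10/n)F(S)$. □

### 3.3 The Moments Are Small

**LEMMA 3.3:** These cuts satisfy (3.2).

**PROOF:** We may assume $a>0$. The reset cuts of a batch divide it into *parts*, each contained in one piece.

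A part lying between two reset cuts $s_j+\Delta$ and $s_j+\beta^n\Delta$ is a whole piece $Q$. Each of its periods $t$ satisfies $c(Q)-t\le\beta^n(t-s_j)$. By (3.3), the moments of all such parts of one batch total at most $\beta^nK$.

At most two other parts remain in each batch. Take any non-empty part. Let $t$ be its first period, $q$ its total demand, and $c$ the last period of its piece. With $B=\beta^{n+2}$, we claim that

$$a\,q\,(c-t)\le(n^2+1)B^nK. \tag{3.8}$$

Assume $c>t$. The piece lies in one block, so $(t,c]$ contains at most $n-1$ batch starts. The $n$ intervals $(t+x,\,t+Bx]$, with $x=(c-t)B^{-1},\dots,(c-t)B^{-n}$, are disjoint subsets of $(t,c]$. Fix $x$ for which the interval contains no batch start. It suffices to show that $aqx\le(n^2+1)K$.

Let $s_j$ be the last batch start not exceeding $t+x$. Then $s_{j+1}>t+Bx$. If $s_j<t-x$, the part belongs to batch $j$, and all its periods are at distance more than $x$ from $s_j$. In that case (3.3) gives $aqx\le K$.

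Suppose instead that $|s_j-t|\le x$. Applying (3.3) to the part's own batch shows that its demand after time $t+x$ is at most $K/(ax)$. To bound its demand in $[t,t+x]$, choose $k$ in the residue class of batch $j$ with

$$2x\le\Delta_k<2\beta^nx.$$

Then

$$t<s_j+\Delta_k<s_j+\Delta_{k+1}<t+x+2\beta^{n+1}x\le t+Bx\le c .$$

Since $s_{j+1}>t+Bx$, condition (3.6) holds. But $s_j+\Delta_k$ is not a cut, because it lies between two periods of one piece. So (3.7) fails.

Batch $j$ is in the same block as the part, and $[t,t+x]\subseteq[s_j-\Delta_k,s_j+\Delta_k]$. Hence the part's demand in $[t,t+x]$ is less than $n^2K/(ax)$. This proves (3.8).

Each batch therefore contributes at most $\big(2(n^2+1)B^n+\beta^n\big)K\le MK/2$ to the sum of the moments. Now apply (3.4). □

Lemmas 3.2 and 3.3 establish Proposition 3.1.

### 3.4 Approximate Descriptions of the Warehouse

A *supply list* $L$ is a finite set of pairs of integers $(x,x')$ with $x'\le x$ and $1\le x\le T$. Such a pair offers goods to any retailer order at a time $s\ge x$, and charges them as if the warehouse had ordered them at time $x'$. Thus a unit consumed in period $t$ costs $a(s-x')+h(t-s)$.

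Define $F_Q(L)$ in the same way as $F_Q(S)$, using these offers. We say that $L$ *represents $S$ at $c$* if, for every $r\in S$ with $r\le c$, there is a pair $(x,x')\in L$ with

$$x\le r\qquad\text{and}\qquad r-x'\le2\eta(c-r).$$

**LEMMA 3.4:**

(a) If $x\in S$ for every $(x,x')\in L$, then $F_Q(S)\le F_Q(L)$.

(b) $F_Q(L)$ does not increase if a pair is added to $L$, or if a pair $(x,x')$ is replaced by a pair $(y,x')$ with $y\le x$.

(c) If $L$ represents $S$ at $c(Q)$, then $F_Q(L)\le(1+2\eta)F_Q(S)+2\eta\,m(Q)$.

**PROOF:** Parts (a) and (b) follow from the definition. For (c), take an optimal plan for $F_Q(S)$, and replace each warehouse order $r$ by its pair. The cost of a unit consumed in period $t$ rises by at most

$$2\eta\,a\,(c(Q)-r)=2\eta\,a(t-r)+2\eta\,a(c(Q)-t).$$

Sum over the units and use (2.1). □

We now return to all $N$ retailers. Let $\varphi_c(L)$ be the sum of $F_Q(L)$ over all pieces $Q$, of all retailers, that have $c(Q)=c$. An empty sum is zero.

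## 4. THE ALGORITHM

Let $\Lambda$ be the least power of two with $\Lambda\ge T$. A *dissection* is specified by a scale $\sigma\in\{1,\dots,\rho\}$ and a shift $\omega\in\{0,\dots,\Lambda-1\}$. Put

$$\lambda_0=1,\qquad \lambda_j=2^{\sigma+(j-1)\rho}\quad(j\ge1),$$

and let $D$ be the least index with $\lambda_D\ge2\Lambda$.

A *cell* $I$ of level $j$ is a set of $\lambda_j$ consecutive integers whose least element, $z(I)$, is congruent to $1-\omega$ modulo $\lambda_j$. Its *children* are the cells of level $j-1$ that it contains. There are at most $2^\rho$ of them. The *root* is the cell of level $D$ that starts at $1-\omega$. It contains all the periods.

A cell $I$ of level $j\ge1$ may place *auxiliary* warehouse orders in the periods of the set

$$Y(I)=\Big\{\max\big\{1,\ z(J)-\lfloor(1+\eta)^k\rfloor\big\}\ :\ J\text{ a child of }I,\ \ z(J)\le T,\ \ k\in\mathbb Z_{\ge0},\ \ \eta\lambda_{j-1}\le(1+\eta)^k<2\lambda_j/\eta\Big\}.$$

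The size of $Y(I)$ is bounded in terms of $\epsilon$ alone.

The recursive procedure below returns a list of *outcomes*. An outcome $o$ for a cell $I$ consists of:

- a set of warehouse orders;
- a value $\mathrm{val}(o)$, which may be infinite;
- a time $\mathrm{first}(o)$, which is either $\infty$ or one of the outcome's orders lying in $I$.

A call SOLVE$(I,e,L)$ is responsible for the terms $\varphi_c$ with $c$ in its *range* $[z(I),e)$. The range contains $I$ and may extend beyond it.

**ALGORITHM 4.1:** SOLVE$(I,e,L)$.

*Input:* A cell $I$, an integer $e>\max I$, and a supply list $L$.

*Output:* A list of outcomes for $I$.

*Method:* If $I=\{t\}$ has level 0, return the following.

1. The outcome with no orders, $\mathrm{first}=\infty$, and value $\sum_{t\le c<e}\varphi_c(L)$.
2. If $1\le t\le T$, also the outcome with the single order $t$, $\mathrm{first}=t$, and value $K_0+\sum_{t\le c<e}\varphi_c(L\cup\{(t,t)\})$.

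Otherwise, return one outcome for every way of making the following choices.

3. Choose $A\subseteq Y(I)$, and put $L_1=L\cup\{(x,x):x\in A\}$.
4. Choose children $J_1,\dots,J_p$ of $I$, in increasing order, where $J_1$ is the first child. Put $e_k=z(J_{k+1})$ for $k<p$.
5. For $k=1,\dots,p-1$, choose $o_k$ from PRUNE(SOLVE$(J_k,e_k,L_k)$). Put $L_{k+1}=L_k\cup\{(\mathrm{first}(o_k),z(J_k))\}$, or $L_{k+1}=L_k$ if $\mathrm{first}(o_k)=\infty$.
6. Choose $o_p$ from SOLVE$(J_p,e,L_p)$, without pruning.

The orders of this outcome are $A$ together with the orders of $o_1,\dots,o_p$. Its value is $K_0|A|+\sum_k\mathrm{val}(o_k)$, and its first time is $\min_k\mathrm{first}(o_k)$.

The operation PRUNE acts on a list of outcomes for a cell $J$. Let $v_0$ be the least value in the list.

- For each $k=0,\dots,n-1$, keep one outcome with the smallest first time among those of value at most $v_0+kK_0/n$.
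- If $J$ contains a period, let $x$ be the earliest one. Also keep an outcome of value $v_0$ modified as follows: add an order at $x$, increase the value by $K_0$, and set the first time to $x$.

**LEMMA 4.2:** PRUNE returns at most $n+1$ outcomes, one of which has value $v_0$. For every outcome $o$ in its input, it returns an outcome $o'$ with

$$\mathrm{first}(o')\le\mathrm{first}(o)\qquad\text{and}\qquad\mathrm{val}(o')\le\mathrm{val}(o)+K_0/n.$$

**PROOF:** The first assertion is immediate. If $\mathrm{val}(o)\le v_0+(n-1)K_0/n$, take the outcome kept for the least $k$ with $\mathrm{val}(o)\le v_0+kK_0/n$. Otherwise take the modified outcome. If $J$ contains no period, all first times are $\infty$ and the outcome of value $v_0$ will do. □

**ALGORITHM 4.3:** Solve $W$ approximately.

*Input:* An instance of $W$ and the integer $n$.

*Output:* A plan for the warehouse and the retailers.

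*Method:* Cut every retailer into pieces as in Section 3. For each dissection, call SOLVE on the root, with $e=1-\omega+\lambda_D$ and $L=\emptyset$. Let $\hat S$ be the set of orders of an outcome of least value over all dissections. Return $\hat S$ and, for each retailer, an optimal plan given $\hat S$.

## 5. VALIDITY OF THE ALGORITHM

We first show that the value of an outcome nearly pays for its plan. We then show that some outcome has value close to the optimum.

**LEMMA 5.1:** If an outcome $o$ for the root has order set $S$, then

$$(1-10/n)\Big(K_0|S|+\sum_iF_i(S)\Big)\le\mathrm{val}(o).$$

**PROOF:** The value includes $K_0$ for each order. The ranges of the level-0 calls that produced $o$ partition the root, so the value includes each $\varphi_c$ exactly once. Every pair $(x,x')$ in the lists of those calls has $x\in S$. Now apply Lemma 3.4(a) and (3.1). □

### 5.1 The Reference Run

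Fix an optimal solution $S^*$ to $W$, with cost OPT, and fix a dissection. We describe a sequence of choices that imitates $S^*$ and never prunes. We call it the *reference run*.

The root is *active*. A child of an active cell is active if it is the first child or if it meets $S^*$. In step 4, the reference run chooses the active children. At an active cell $\{t\}$ of level 0, it orders if and only if $t\in S^*$. Thus the first time of an active cell $I$ is $\min(S^*\cap I)$, where $\min\emptyset=\infty$.

It remains to choose the auxiliary orders. Let $r<r^+$ be consecutive elements of $S^*$, and let $I$ be the smallest cell containing both. Let $J\ni r$ and $J^+\ni r^+$ be children of $I$, of level $j$. Write $\lambda=\lambda_j$ and $z=z(J^+)$.

Call the pair $r,r^+$ *crowded* if $j\ge1$ and $z-r<\lambda/\eta$. For a crowded pair, the reference run places an auxiliary order in period

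$$x_k=\max\{1,\ z-\lfloor(1+\eta)^k\rfloor\}\qquad\text{for each $k$ with}\qquad z-r\le(1+\eta)^k<2\lambda/\eta. \tag{5.1}$$

The cell that places $x_k$ is determined as follows.

- If $(1+\eta)^k\ge\eta\lambda$, it is $I$.
- Otherwise it is the cell that starts at $z$ and has the least level $j'\ge1$ with $(1+\eta)^k<\eta\lambda_{j'}$. Since $j'\le j$, this cell is active.

In either case $x_k$ belongs to the set $Y$ of the cell that places it.

For each period $c$, let $L_c$ be the list at which the reference run evaluates $\varphi_c$.

**LEMMA 5.2:** $L_c$ represents $S^*$ at $c$.

**PROOF:** The active cells whose ranges contain $c$ form a chain from the root down to a level-0 cell $\{t\}$, where $t\le c$. Every active cell that contains $c$ is on this chain. The list $L_c$ includes:

- the pair $(x,x)$ for each auxiliary order $x$ of a cell on the chain;
- the pair $(\min(S^*\cap J),z(J))$ for each earlier sibling $J$ of a cell on the chain, provided $J$ meets $S^*$;
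- the pair $(t,t)$, if $t\in S^*$.

Let $r\in S^*$ with $r\le c$. The cell $\{r\}$ is active, so $r\le t$. If $r=t$, the pair $(t,t)$ represents $r$.

Otherwise let $I$ be the smallest cell containing $r$ and $t$. It is on the chain. Let $J$ be the child of $I$ containing $r$, and let $\lambda$ be its size. If $\lambda=1$ or $c-r\ge\lambda/\eta$, then $r-z(J)\le\eta(c-r)$, and the pair of $J$ represents $r$.

Suppose therefore that $\lambda>1$ and $c-r<\lambda/\eta$. Let $J^+$ be the next active child of $I$ after $J$, and put $z=z(J^+)$. Then $r<z\le t\le c$. The last element of $S^*$ in $J$ and the first in $J^+$ are consecutive, and they form a crowded pair.

Let $k$ be the least integer with

$$(1+\eta)^k\ge\max\{z-r,\ \eta(c-z)\}.$$

This maximum is at least 1 and less than $\lambda/\eta$. So $k$ is one of the exponents (5.1) of the crowded pair. Since $z-r$ is an integer, $x_k\le r$. Moreover,

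$$r-x_k\ \le\ (1+\eta)\max\{z-r,\ \eta(c-z)\}-(z-r)\ \le\ 2\eta(c-r).$$

It remains to check that the cell placing $x_k$ is on the chain. This is clear if that cell is $I$. Otherwise it starts at $z$ and has a size $\lambda_{j'}$ with $\eta(c-z)\le(1+\eta)^k<\eta\lambda_{j'}$. It then contains $c$, so it is on the chain. □

**LEMMA 5.3:** For some dissection, the reference run places at most $|S^*|/n$ auxiliary orders.

**PROOF:** Choose $\sigma$ and $\omega$ independently and uniformly at random. Fix consecutive elements $r<r^+$ of $S^*$, and put $g=r^+-r$. We show that the expected number of orders (5.1) for this pair is at most $1/n$.

Suppose the pair is crowded, with child size $\lambda$. Then $\lambda$ is a power of two with $2\le\lambda\le\Lambda$. Also $g<\lambda/\eta+\lambda$, so $\lambda>\eta g/2$.

Let $\xi\in\{1,\dots,\lambda\}$ be the distance from $r$ to the next start of a cell of size $\lambda$. Then $\xi\le z-r\le g$. Using $\ln(1+\eta)\ge\eta/2$ and $\ln y\le\sqrt y$, the number of exponents in (5.1) is at most

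$$1+\frac2\eta\ln\frac{2\lambda}{\eta\xi}\ \le\ \frac3\eta\Big(\frac{2\lambda}{\eta\xi}\Big)^{1/2}.$$

A given power of two $\lambda\ge2$ is a cell size for exactly one of the $\rho$ values of $\sigma$. Given that value, $\xi$ is uniform on $\{1,\dots,\lambda\}$, because $\lambda$ divides $\Lambda$. Summing over powers of two $\lambda$, the expectation is at most

$$\frac1\rho\sum_{\lambda>\eta g/2}\frac1\lambda\sum_{\xi=1}^{g}\frac3\eta\Big(\frac{2\lambda}{\eta\xi}\Big)^{1/2}
\ \le\ \frac{6}{\rho\eta}\Big(\frac2\eta\Big)^{1/2}\sum_{\lambda>\eta g/2}\Big(\frac g\lambda\Big)^{1/2}
\ \le\ \frac{12}{\rho\eta^2\,(1-2^{-1/2})}\ \le\ \frac1n .$$

There are fewer than $|S^*|$ consecutive pairs, and the result follows. □

**COROLLARY 5.4:** For some dissection, the value of the reference run is at most

$$(1+1/n)K_0|S^*|+(1+4/n)\sum_iF_i(S^*).$$

**PROOF:** Lemma 5.3 bounds the cost of the warehouse orders. By Lemmas 5.2 and 3.4(c), together with (3.1) and (3.2),

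$$\sum_c\varphi_c(L_c)\le(1+2\eta+2\eta M)\sum_iF_i(S^*).$$

Finally, $2\eta+2\eta M\le4/n$. □

### 5.2 The Effect of Pruning

For an active cell $I$, let $e^*(I)$ and $L^*(I)$ be its arguments in the reference run, and let $v^*(I)$ be its value in that run. Say that a list $L$ *dominates* a list $L'$ if, for every $(x,x')\in L'$, there is a pair $(y,x')\in L$ with $y\le x$.

**LEMMA 5.5:** Let $I$ be active, and let $L$ dominate $L^*(I)$. Then SOLVE$(I,e^*(I),L)$ returns an outcome $o$ with $\mathrm{first}(o)\le\min(S^*\cap I)$ and

$$\mathrm{val}(o)\le v^*(I)+\frac{K_0}{n}\max\{|S^*\cap I|-1,\ 0\}.$$

**PROOF:** We use induction on the level. At level 0, make the same choice as the reference run and apply Lemma 3.4(b).

At a higher level, choose $A$ and $J_1,\dots,J_p$ as the reference run does. Then $L_1$ dominates $L^*(J_1)$. Suppose that $k<p$ and that $L_k$ dominates $L^*(J_k)$. We claim that step 5 can choose $o_k$ with

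$$\mathrm{first}(o_k)\le\min(S^*\cap J_k)\qquad\text{and}\qquad\mathrm{val}(o_k)\le v^*(J_k)+|S^*\cap J_k|\,K_0/n.$$

If $J_k$ meets $S^*$, this follows from the induction hypothesis and Lemma 4.2. If it does not, the first inequality is vacuous, and the outcome of least value satisfies the second by the induction hypothesis. In both cases $L_{k+1}$ dominates $L^*(J_{k+1})$.

Finally, choose $o_p$ by the induction hypothesis. If $I$ meets $S^*$, then so does its last active child $J_p$. Adding the bounds for $J_1,\dots,J_p$ gives the result. □

**THEOREM 5.6:** Algorithm 4.3 returns a plan of cost at most $(1+\epsilon)\,\mathrm{OPT}$.

**PROOF:** Apply Lemma 5.5 to the root of the dissection given by Corollary 5.4. Some outcome then has value at most $(1+4/n)\,\mathrm{OPT}$. By Lemma 5.1, the returned plan costs at most

$$\frac{n+4}{n-10}\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.\qquad\square$$

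## 6. IMPLEMENTATION AND RUNNING TIME

**THEOREM 6.1:** For fixed $\epsilon$, Algorithm 4.3 runs in polynomial time and uses $O(NT^{c(\epsilon)})$ arithmetic operations.

**PROOF:** Consider first the pieces. Only $O(\log T)$ windows of a batch are non-empty. All reset cuts of batch $j$ with $k<0$ lie between $s_j$ and $s_j+1$, and only the last of them affects the pieces. Condition (3.6) holds for every $k<0$, so if such cuts exist, the last has $-n\le k<0$. It is therefore enough to examine $O(n+\log T)$ exponents per batch.

Each $F_Q(L)$ is a single-item lot-sizing problem and is solved by a shortest path computation. So a call at level 0 uses $N\cdot T^{O(1)}$ operations.

At higher levels, the number of ways to make the choices in steps 3–5 is bounded in terms of $\epsilon$. Indeed $|Y(I)|$ is bounded, there are at most $2^\rho$ children, and PRUNE returns at most $n+1$ outcomes. Hence there is a constant $C=C(\epsilon)\ge2$ with two properties:

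- each call makes at most $C$ recursive calls;
- the list it returns is at most $C$ times as long as the longest list returned to it.

A call at level $j$ thus generates $O(C^j)$ calls and $O(C^j)$ outcomes. We have $D\le\log_2T+3$, and there are fewer than $2\rho T$ dissections. The bound on the number of operations follows. Every value is a sum of polynomially many setup costs and holding costs of demands, so all numbers have polynomial length. □

Theorems 5.6 and 6.1 prove Theorem 1.1. The exponent $c(\epsilon)$ obtained here is doubly exponential in a polynomial of $1/\epsilon$, so the algorithm is not practical as it stands.

## 7. DEEPER TREES

### 7.1 Three Levels

A depot can relay the exact timing of two distant warehouse orders to a retailer that chooses between them. The following reduction uses this coupling, which Proposition 3.1 shows to be negligible with two levels.

**PROOF OF THEOREM 1.2(a):** Minimum vertex cover is APX-hard on cubic graphs (Alimonti and Kann, 2000). Take a cubic graph with vertices $1,\dots,\nu$ and minimum cover size $\tau$. It has $3\nu/2$ edges, so $\tau\ge\nu/2$.

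Give vertex $i$ an early period $e_i=12(\nu+i)+1$, a late period $l_i=e_i+1$, and the interval $W_i=(l_i-12,\,l_i]$. These intervals are disjoint. Let $T=l_\nu$. The tree has the following nodes.

- The root has setup cost 1 and weight 1 in each period $l_i$.
- For each edge $\{i,j\}$ with $i<j$, a node $u$ has an arc to the root, setup cost 2, and weight 1 in periods $l_i$ and $l_j$.
- For the same edge, a node $v$ has an arc to $u$, setup cost 3, weight $3/(e_i-1)$ in period $e_i$, and weight $3/(e_j-e_i)$ in period $e_j$.

Every node also has weight 1 in period 1, and all other weights are zero. The orders in period 1 are therefore forced. They cost $1+15\nu/2$ in total, and we omit them below.

Given a vertex cover $U$, let the root order in every $l_i$, and also in $e_i$ for $i\in U$. This costs $\nu+|U|$. For each edge, choose an endpoint in $U$. Let $u$ order early at that endpoint and late at the other, at cost 5. Let $v$ order early at the chosen endpoint only, at cost 6.

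Conversely, take any solution. *Mark* vertex $i$ if the root orders in $W_i\setminus\{l_i\}$. The root pays at least 1 in each $W_i$, and at least 2 if $i$ is marked.

Now consider an edge $\{i,j\}$. Node $v$ pays at least 3 in each of the intervals $(1,e_i]$ and $(e_i,e_j]$, either for an order or for holding. There are four cases.

- If $u$ has no order in one of $W_i$ and $W_j$, its holding cost is at least 12.
- If $u$ has three or more orders, then $u$ and $v$ together pay at least 12.
- Suppose $u$ orders exactly in $l_i$ and $l_j$, at cost 4. Node $v$ pays 3 for the weight at $e_i$. For the weight at $e_j$, it pays either $3(e_j-1)/(e_j-e_i)\ge6$, or 3 for an order at $l_i$ and at least $3\cdot\frac{11}{12}$ for holding. The total is at least 12.
- Otherwise $u$ has one order in each interval, and one of these is not in the late period. Then $i$ or $j$ is marked, and the total is at least $5+6=11$.

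So every edge costs at least 11, and at least 12 unless it has a marked endpoint. The marked vertices, together with one endpoint of each remaining edge, form a vertex cover.

Restoring period 1, the optimum is $1+25\nu+\tau\le52\tau$, and a solution of cost $1+25\nu+x$ yields a cover of size at most $x$. Thus a $(1+\epsilon)$-approximation for $V_G$ gives a $(1+52\epsilon)$-approximation for vertex cover.

For the distribution system, regard the root as the warehouse, the nodes $u$ as depots, and the nodes $v$ as retailers. Let the weights be demands, and let every holding rate be 1. A unit's holding cost then depends only on its warehouse order and its period of consumption. So each order can be moved back to the order that supplies it without increasing the cost, and the problem is exactly the instance of $V_G$ above. Demand at the warehouse or at a depot can be transferred to an added retailer, giving zero setup cost to all added facilities. □

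### 7.2 Arbitrarily Directed Trees

**PROOF OF THEOREM 1.2(b):** Introduce variables $y_{ut}\ge0$, and write $y_u(s,t]=\sum_{s<r\le t}y_{ur}$. Solve the linear programming relaxation

$$\text{minimize}\ \sum_u\Big[K_u\,y_u(0,T]+\sum_tw_{ut}\sum_{s=1}^{t-1}\max\{0,\,1-y_u(s,t]\}\Big]$$

subject to $y_{ut}\le y_{vt}$ for each arc $(u,v)$ and each $t$, and to $y_u(0,t]\ge1$ whenever $w_{ut}>0$. We may take $y_{ut}\le1$. Spread $y_{ut}$ uniformly over $(t-1,t]$, so that $y_u$ becomes a measure on $[0,T]$.

We construct finite sets $P_u\subset(0,T)$ that are nested along the arcs. Each $P_u$ divides $[0,T]$ into *gaps*, and we require:

(i) every gap has $y_u$-mass at most $4/5$;

(ii) any two consecutive gaps have total $y_u$-mass at least $2/5$.

Root the tree anywhere. At the root, start with the empty set, and repeatedly split any gap of mass greater than $4/5$ into two gaps of equal mass. Now let $u$ be a node whose parent $p$ has been treated, and start with $P_u=P_p$.

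- If the arc is $(p,u)$, then $y_u\ge y_p$, so (ii) holds. Split gaps as at the root until (i) holds. Each new gap has mass greater than $2/5$, so (ii) is preserved.
- If the arc is $(u,p)$, then $y_u\le y_p$, so (i) holds. Delete points one at a time for as long as this is possible without violating (i). Then (ii) holds.

Let $S_u=\{\lceil x\rceil:x\in P_u\}$. These sets are nested as required. Pairing consecutive gaps and using (ii) gives $|S_u|\le5\,y_u(0,T]$.

If $w_{ut}>0$, then by (i) there is a point of $P_u$ before $t$, and $y_u(s,t]\le4/5$ for all $s$ with $\ell_u(t)\le s<t$. Each of these $t-\ell_u(t)$ values of $s$ contributes at least $w_{ut}/5$ to the relaxation. The solution therefore costs at most five times the value of the relaxation. □

## 8. CONCLUSIONS

With constant setup costs and constant linear holding rates, uncapacitated one-warehouse multi-retailer systems and joint replenishment systems have a polynomial-time approximation scheme for every demand pattern. Unless P = NP, there is no such scheme for general three-level trees, and strong NP-hardness rules out a fully polynomial scheme for two levels. Nested policies on arbitrarily directed trees can still be approximated within a factor of 5.

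We have not determined whether the exponent of $T$ can be made independent of $\epsilon$. Nor have we determined whether multi-level assembly systems with a single end product, in which all nodes share one demand pattern, have a polynomial-time approximation scheme.
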